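# Worst-Case Robustness Evaluation of Black-Box Mechanisms against Convex Models of Bounded Rationality in Time $2^{O(K^2/\epsilon^2)}\cdot\mathrm{poly}$

Claude

*Autonomous unpublished manuscript*

## Abstract

When a bounded rationality model permits many behaviors, the robustness of a mechanism is decided by the most harmful one. Finding it is a nonconvex problem whose dimension and degree grow with the number of agents. We solve this problem for any mechanism given by a simulator with bounded output. We assume that agents act independently, and that the permitted behaviors form a convex set with a linear optimization oracle. If this set lies within total Kullback–Leibler divergence $K$ of a known reference behavior, our solver finds a behavior within $\epsilon$ of the worst in time $2^{O(K^2/\epsilon^2)}$ times a polynomial. The numbers of agents, types and actions enter the exponent only through $K$. Under the randomized Gap Exponential Time Hypothesis, the exponent is optimal up to a constant factor. The same technique approximates the worst logit equilibrium in polynomial time for any number of agents with independent types, provided that the logit precision is fixed and utilities are nonnegative with a fixed bound on their sum.

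## Introduction

An incentive mechanism is usually proved correct for agents who never make mistakes. Its robustness is the amount of bounded rationality that it tolerates before its incentives or its performance fail. Hu, Zhang, and Li (2019) gave this notion a general form. They treat the mechanism as a black box, measure a *margin* by simulation, and search for the first bounded rationality level at which the expected margin turns negative. Their solver needs each level to prescribe one behavior. They leave open the case in which a level permits several actions, and call for an optimization method that finds the worst.

A designer rarely knows which mistakes agents will make, so this is the case she faces. It is difficult for three reasons. Firstly, agents may err differently, so $n$ agents with $k$ actions have $k^n$ patterns of mistakes. Secondly, the expected margin is a polynomial of degree up to $n$ in their behavior. Local search can be trapped, and approximation schemes for low-degree polynomials do not apply. Thirdly, a black box need not be symmetric or smooth, and one agent may change its output completely.

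In this paper, we determine the computational cost of finding the worst behavior. Assume that the margin is bounded, agents act independently, and linear functions can be minimized over the convex set of permitted behaviors. Let $K$ bound the Kullback–Leibler (KL) divergence of these behaviors from a known reference, summed over agents.

1. A behavior within $\epsilon$ of the worst can be found in randomized time $2^{O(K^2/\epsilon^2)}$ times a polynomial in $1/\epsilon$ and the numbers of agents, types and actions (Theorem 1). For nested models, this brackets the robustness with a guaranteed error rate (Corollary 1).
2. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), the exponent is optimal up to a constant factor, even with two actions (Theorem 2).
3. Suppose that $n$ agents have two equally likely types, and each reports arbitrarily with probability $\gamma$. At any fixed small accuracy, evaluation takes polynomial time for $\gamma=O((\log n)^{1/4}/\sqrt n)$. Under the same hypothesis, this range cannot be extended.
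4. For independent types and utilities in $[0,1]$ that always sum to at most $B$, the worst logit equilibrium with precision $\lambda$ can be approximated in polynomial time whenever $\lambda$ and $B$ are fixed (Theorem 3).

The proof shows that $O(K/\epsilon^2)$ samples of suitably regularized worst behaviors suffice to reconstruct a nearly worst behavior, whatever the number of agents. We cannot draw these samples. However, replacing one of them by a sample of the reference costs at most $K$ in divergence. Blind sampling therefore succeeds with probability $2^{-O(K^2/\epsilon^2)}$.

## Related Work

Quantitative studies of robustness have mostly fixed a class of mechanisms or a pattern of deviation (Jurca and Faltings 2007; Shnayder, Frongillo, and Parkes 2016). Balcan, Sandholm, and Vitercik (2019) estimate approximate incentive compatibility, and Milionis and Pires (2026) test it for single-parameter mechanisms. Both concern unilateral deviations, whereas our agents all deviate at once. The closest formulation is that of Ghosh and Lam (2019), who optimize a simulation output over convex sets of independent input distributions. Their stochastic Frank–Wolfe method is a local method for this nonconvex problem. We know of no earlier algorithm with a global guarantee whose time is polynomial in $n$, even for fixed $K$ and $\epsilon$.

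Global guarantees are known for low degree, through exhaustive sampling (Arora, Karger, and Karpinski 1995; Lipton, Markakis, and Mehta 2003) and correlation rounding (Barak, Raghavendra, and Steurer 2011; Manurangsi and Raghavendra 2017). Correlation rounding also spends an information budget in steps of size $\epsilon^2$. For two-player free games with $k$ answers, the exponent $(\log k)^2/\epsilon^2$ is known (Aaronson, Impagliazzo, and Moshkovitz 2014; Brandão and Harrow 2013), and this is a special case of Theorem 1. Recently, Bernasconi et al. (2026a) obtained quasi-polynomial schemes for fixed-degree polynomials over convex sets. Bernasconi et al. (2026b) proved a subsampling theorem with polynomial dependence on the arity. At degree $n$, all of these running times are at least exponential in $n$. For an equilibrium notion related to logit response, Daskalakis et al. (2024) give efficient algorithms when the number of players is fixed.

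Our proof borrows several ideas. Recovering an entropy-regularized optimum from its gradient is central to nonlinear large deviations (Chatterjee and Dembo 2016; Eldan 2018). Noise is known to bound total influence (O'Donnell 2014), which underlies Proposition 1. The product-form update is due to Cesa-Bianchi, Mansour, and Stoltz (2007). Recentering a growing regularizer follows Allen-Zhu (2018), who used it for convex problems. The lower bound is in the spirit of birthday repetition (Aaronson, Impagliazzo, and Moshkovitz 2014). Golowich (2026) also uses a shrunken hypercube to obtain a tight dependence on $\epsilon$, for two-player games.

## Robustness Evaluation Framework

### Agent-Mechanism Simulator

Agent $i\in\{1,\dots,n\}$ has a finite set $X_i$ of *plays*. A play is a type-action pair, or just an action when the margin ignores the type. Let $d=\sum_i|X_i|$.

A *behavior* $q=(q_1,\dots,q_n)$ gives each agent a distribution on $X_i$. We regard $q$ both as a product distribution on profiles of plays and as a vector $(q_{ia})\in\mathbb R^d$. Operations on vectors are entrywise, and logarithms are natural. Thus

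$$\mathrm{KL}(q\|v)=\langle q,\log(q/v)\rangle$$

is both the sum of the agents' divergences and the divergence of the product distributions.

Given a profile $x$, the simulator returns an independent random margin $Q(x)\in[-1,1]$. As in Hu, Zhang, and Li (2019), this may be the advantage of a desired action over another action, or the performance minus its acceptable minimum. Write

$$g(x)=\mathbb E\,Q(x),\qquad F(q)=\mathbb E_{x\sim q}\,g(x).$$

Nothing else is assumed about $g$. We replace each output by a random sign with the same mean, so that outputs lie in $\{-1,1\}$. Pinsker's inequality gives

$$|F(q)-F(v)|\le\sqrt{2\,\mathrm{KL}(q\|v)}.\tag{1}$$

### Robustness Formulation

A *model of radius $K$* is a nonempty compact convex set $\mathcal C$ of behaviors, together with:

- a known reference behavior $p$ such that $\mathrm{KL}(q\|p)\le K$ for every $q\in\mathcal C$;
- a deterministic oracle that minimizes any given linear function over $\mathcal C$.

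Its *worst-case margin* is

$$W=\min_{q\in\mathcal C}F(q).$$

The oracle solves the special case in which the margin is additive across agents. The constraints defining $\mathcal C$ may couple different agents. When each agent instead chooses separately from its own compact set, convexity is no restriction: $F$ is affine in each $q_i$, so taking convex hulls leaves $W$ unchanged. KL divergence is also the resource measure of information-theoretic bounded rationality (Ortega and Braun 2013).

To define robustness, take models $\mathcal C_\gamma$ that grow with the level $\gamma\in[0,\gamma_c]$, where $\gamma_c\le1$. Take also a finite list of margins: one for performance, and one for each agent, type and alternative action. Let $W(\gamma)$ be the smallest of their worst-case values over $\mathcal C_\gamma$, and set

$$R(t)=\sup\{\gamma\in[0,\gamma_c]:W(\gamma)\ge t\},\qquad \sup\emptyset=0.$$

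The robustness is $R=R(0)$. Since $W(\gamma)$ is nonincreasing, no assumption on the number of roots is needed.

Running times count arithmetic operations, random draws, and calls to the simulator and the oracle.

### Worst-Behavior Solver

Fix $\epsilon,\delta\in(0,1)$ and put $\eta=\epsilon/12$. We assume $K\ge\epsilon$, enlarging $K$ if necessary.

We first move the model away from the boundary. Let $\beta=\eta/n$. In $p$ and in every member of $\mathcal C$, mix each agent's distribution with the uniform distribution, giving the latter weight $\beta$. The radius is still at most $K$, by joint convexity of KL. Each value of $F$ moves by at most $2n\beta=2\eta$, and every entry becomes at least $\beta/d$. The map is invertible and the oracle carries over. Through Proposition 3, $\mathcal C$ and $p$ denote these smoothed objects.

Firstly, we need to estimate the gradient

$$u_{ia}(q)=F(\delta_a,q_{-i})-F(q),$$

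where $\delta_a$ is the point mass at $a$. Since each block of $q'-q$ sums to zero, $\langle u(q),q'-q\rangle$ is the derivative of $F$ at $q$ in the direction $q'-q$. The obvious estimate from one sampled profile can have second moment of order $n$, as the parity function shows. Algorithm 1 uses two profiles and removes this dependence.

---
**Algorithm 1: Crossover Estimate**

**Input:** profiles $x,y$.

1. Repeat $8n$ times: choose each $z_i$ to be $x_i$ or $y_i$ by an independent fair coin, and record $Q(a,z_{-i})-Q(z)$ for every $i$ and $a\in X_i$.
2. Output the average $H\in[-2,2]^d$ of the recorded vectors.
---

**Proposition 1.** *If $q$ has positive entries and $x,y$ are drawn independently from $q$, then $\mathbb EH=u(q)$ and $\mathbb E\langle q,H^2\rangle\le2$.*

*Proof.* Unconditionally, $z$ has law $q$, so $\mathbb EH=u(q)$. Let $h=\mathbb E[H\mid x,y]$. Given $x,y$, each entry of $H$ has variance at most $4/(8n)$. Hence

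$$\mathbb E\langle q,H^2\rangle\le\mathbb E\langle q,h^2\rangle+\tfrac12 .$$

We use the Efron–Stein decomposition under $q$ (O'Donnell 2014, Chapter 8). It writes $g=\sum_{S\subseteq\{1,\dots,n\}}g_S$, where $g_S$ depends only on the coordinates in $S$ and has mean zero in each of them when the others are fixed. Moreover, $\sum_S\mathbb Eg_S^2=\mathbb Eg^2\le1$.

Fix $i$, and draw $a\sim q_i$ independently of $x,y$. In $h_{ia}$, the sets $S$ that omit $i$ cancel. A set $S\ni i$ contributes two groups of terms:

- $2^{|S|-1}$ evaluations of $g_S$ with coefficient $2^{-(|S|-1)}$, using $a$ in coordinate $i$ and $x_j$ or $y_j$ in each other coordinate $j$;
- $2^{|S|}$ evaluations with coefficient $-2^{-|S|}$, using $x_j$ or $y_j$ in every coordinate $j$.

For any two distinct terms, one of these independent variables occurs in exactly one of them. Averaging over that variable shows that the two terms are orthogonal. Therefore

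$$\mathbb Eh_{ia}^2=3\sum_{S\ni i}2^{-|S|}\,\mathbb Eg_S^2 .$$

Summing over $i$ and using $|S|2^{-|S|}\le\frac12$ gives $\mathbb E\langle q,h^2\rangle\le\frac32$. ∎

Secondly, we turn gradient estimates into a behavior. For a positive vector $w$, call a positive $v'\in\mathcal C$ a *$\tau$-projection* of $w$ if

$$\langle\log(v'/w),\,q-v'\rangle\ge-\tau\qquad\text{for all }q\in\mathcal C.\tag{2}$$

This says that $v'$ has Frank–Wolfe gap at most $\tau$ for the convex function $q\mapsto\langle q,\log(q/w)\rangle$. For a convex function with curvature constant $C_f$, one of the first $T$ Frank–Wolfe iterates has gap $O(C_f/T)$ (Jaggi 2013, Theorem 2). Here the Hessian has norm at most $d/\beta$ and the squared diameter of $\mathcal C$ is at most $2n$, so $C_f\le2nd/\beta$. A $\tau$-projection is thus found with $O(nd/(\beta\tau))$ oracle calls. The tolerance in Equation 2 also absorbs the rounding of logarithms.

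---
**Algorithm 2: Multiplicative Update**

**Input:** a positive behavior $v$, a weight $\lambda>0$, vectors $H^1,\dots,H^m\in[-2,2]^d$ with $m\ge4\lambda$, and a tolerance $\tau$.

1. Set $w=v\prod_{\ell=1}^m(1-\lambda H^\ell/m)$.
2. Output a $\tau$-projection $v'$ of $w$.
---

**Proposition 2.** *Suppose that a positive $q^*\in\mathcal C$ and a vector $u$ satisfy*

$$\langle\lambda u+\log(q^*/v),\,q-q^*\rangle\ge0\qquad\text{for all }q\in\mathcal C.\tag{3}$$

*Suppose that the $H^\ell$ are independent, with $\mathbb EH^\ell=u$ and $\mathbb E\langle q^*,(H^\ell)^2\rangle\le s$. Then*

$$\mathbb E\,\mathrm{KL}(q^*\|v')\le s\lambda^2/m+\tau .$$

*Proof.* Put $\xi=\lambda u+\log(w/v)$. Adding Equation 3 at $q=v'$ to Equation 2 at $q=q^*$ gives

$$\mathrm{KL}(v'\|q^*)+\mathrm{KL}(q^*\|v')=\langle\log(v'/q^*),v'-q^*\rangle\le\langle\xi,v'-q^*\rangle+\tau .$$

For $b,c>0$ and real $t$, we have $bt\le b\log(b/c)-b+ce^t$. Applied entrywise, this yields

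$$\langle\xi,v'\rangle\le\mathrm{KL}(v'\|q^*)+\langle q^*,e^\xi-1\rangle .$$

Consequently,

$$\mathrm{KL}(q^*\|v')\le\langle q^*,\,e^\xi-1-\xi\rangle+\tau .\tag{4}$$

By independence, $\mathbb Ee^\xi=e^{\lambda u}(1-\lambda u/m)^m\le1$ entrywise. Also $|\lambda H^\ell/m|\le\frac12$, and $\log(1-t)\ge-t-t^2$ for $|t|\le\frac12$. Hence

$$-\mathbb E\xi\le\frac{\lambda^2}{m^2}\sum_{\ell=1}^m\mathbb E(H^\ell)^2 .$$

Taking expectations in Equation 4 completes the proof. ∎

Lastly, we apply the update in stages, each centered at the result of the previous one. Define

$$\kappa_j=K8^{-j},\qquad\lambda_j=\frac K\eta\,4^{-j},\qquad m_j=\Big\lceil\frac{32K}{\eta^2}\,2^{-j}\Big\rceil .$$

Let $J\ge1$ be the least integer with $\kappa_J\le\eta^2/2$, and put $\tau=\kappa_J/2$, so that $\tau>\eta^2/32$. For $j<J$,

$$m_j\ge4\lambda_j,\qquad \frac{2\lambda_j^2}{m_j}+\tau\le\kappa_{j+1},\qquad\frac{\kappa_j}{\lambda_j}=\eta\,2^{-j}.\tag{5}$$

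For $j<J$, the number rounded up in $m_j$ exceeds 16. Therefore

$$M:=\sum_{j<J}m_j\le68K/\eta^2 .$$

---
**Algorithm 3: Worst-Behavior Search**

**Input:** the model, $\epsilon$ and $\delta$.

1. Perform $T=\lceil4e^{4MK}\log(2/\delta)\rceil$ independent trials. A trial sets $v_0=p$ and does the following for $j=0,\dots,J-1$:
   - draw $m_j$ pairs of profiles, all independently from $p$, and run Algorithm 1 on each pair;
   - run Algorithm 2 on these estimates with $v_j,\lambda_j,\tau$, obtaining $v_{j+1}$.
2. For each trial, undo the smoothing of $v_J$. Estimate $F$ at the resulting behavior within $\eta$, with failure probability at most $\delta/(2T)$.
3. Output the behavior $\hat q$ with the smallest estimate, and that estimate $\hat W$.
---

### Theoretical Analysis

We first bound the success probability of one trial. We use the following change of measure. If $\mathbb P^*(E)\ge\frac12$, data processing gives $\mathrm{KL}(\mathbb P^*\|\mathbb P)\ge\frac12\log(1/\mathbb P(E))-\log2$. That is,

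$$\mathbb P(E)\ge\tfrac14\exp\big(-2\,\mathrm{KL}(\mathbb P^*\|\mathbb P)\big).\tag{6}$$

**Proposition 3.** *With probability at least $\frac14e^{-4MK}$, one trial satisfies $F(v_J)\le\min_{\mathcal C}F+6\eta$.*

*Proof.* Consider a *guided* trial, which is used only in the analysis. At stage $j$, it draws its profiles from

$$q_j^*\in\arg\min_{q\in\mathcal C}\ \big\{\lambda_jF(q)+\mathrm{KL}(q\|v_j)\big\}$$

instead of from $p$, with ties broken by a fixed rule. Everything else is unchanged. Let $q^*_{-1}$ minimize $F$ over $\mathcal C$.

Since $\mathcal C$ is convex and its members are positive, $q_j^*$ satisfies the first-order condition of Equation 3 with $u=u(q_j^*)$, $v=v_j$ and $\lambda=\lambda_j$. This does not require $F$ to be convex. Conditionally on the earlier stages, Propositions 1 and 2 apply with $s=2$. By Equation 5,

$$\mathbb E\,\mathrm{KL}(q^*_{j-1}\|v_j)\le\kappa_j\qquad(0\le j\le J),\tag{7}$$

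where the case $j=0$ is the definition of the radius.

Comparing the minimizer $q_j^*$ with the feasible point $q^*_{j-1}$ gives

$$F(q_j^*)\le F(q^*_{j-1})+\mathrm{KL}(q^*_{j-1}\|v_j)/\lambda_j .$$

Take expectations, sum over $j<J$, and use Equations 5 and 7. This gives $\mathbb EF(q^*_{J-1})\le\min_{\mathcal C}F+2\eta$. Equations 1 and 7, with Jensen's inequality, give

$$\mathbb E\,|F(v_J)-F(q^*_{J-1})|\le\sqrt{2\kappa_J}\le\eta .$$

Thus the nonnegative variable $F(v_J)-\min_{\mathcal C}F$ has mean at most $3\eta$. By Markov's inequality, the guided trial succeeds with probability at least $\frac12$.

Let $\mathbb P^*$ and $\mathbb P$ be the laws of the complete records of the guided and the real trial. In both, $v_J$ is the same function of the record. Coins and simulator outputs have the same conditional laws in both. Each of the $2M$ profiles has conditional law $q_j^*\in\mathcal C$ under $\mathbb P^*$, and $p$ under $\mathbb P$. The chain rule gives $\mathrm{KL}(\mathbb P^*\|\mathbb P)\le2MK$, and Equation 6 finishes the proof. ∎

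**Theorem 1.** *For every simulator with outputs in $[-1,1]$ and every model of radius $K$, Algorithm 3 runs in time*

$$2^{O(K^2/\epsilon^2)}\,\mathrm{poly}\big(d,\,1/\epsilon,\,\log(1/\delta)\big).$$

*Its output $\hat q$ belongs to the model. With probability at least $1-\delta$,*

$$F(\hat q)\le W+\epsilon,\qquad|\hat W-W|\le\epsilon,\qquad|\hat W-F(\hat q)|\le\epsilon/12 .$$

*Proof.* By Proposition 3, some trial succeeds with probability at least $1-\delta/2$. The smoothed minimum is at most $W+2\eta$, and undoing the smoothing costs at most another $2\eta$. A successful trial therefore yields a behavior with margin at most $W+10\eta$.

All estimates are accurate within $\eta$ with probability at least $1-\delta/2$. On both events, $W-\eta\le\hat W\le W+11\eta$ and $F(\hat q)\le W+12\eta$.

A trial takes $\mathrm{poly}(d,K,1/\epsilon)$ time. By Hoeffding's inequality, an estimate takes $O(\eta^{-2}\log(T/\delta))$ simulations. Finally, $4MK\le272K^2/\eta^2$. ∎

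**Corollary 1.** *Suppose that the nested models $\mathcal C_\gamma$ have radius $K$ for every margin in the list. With $2N$ runs of Algorithm 3 per margin, one obtains $\gamma_L,\gamma_U$ such that, with probability at least $1-\delta$,*

$$R(2\epsilon)-2^{-N}\le\gamma_L\le R\le\gamma_U\le R(-2\epsilon)+2^{-N}.$$

*If $\gamma_U<\gamma_c$, one also obtains a behavior in $\mathcal C_{\gamma_U}$ under which some margin is negative.*

*Proof.* Divide $\delta$ equally among the runs, so that with probability $1-\delta$ every estimate $\hat W(\gamma)$ is within $\epsilon$ of $W(\gamma)$. Bisect $[0,\gamma_c]$ twice to depth $N$, moving right whenever the midpoint passes.

In the first bisection, a level passes if $\hat W\ge\epsilon$. Passing implies $W\ge0$, and failing implies $W<2\epsilon$. Take $\gamma_L$ to be the final left endpoint.

In the second, a level passes if $\hat W\ge-\epsilon$. Passing implies $W\ge-2\epsilon$, and failing supplies a behavior with $F(\hat q)<0$. Take $\gamma_U$ to be the final right endpoint. The inequalities follow from the monotonicity of $W$. ∎

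We next show that the exponent is optimal. In the *binary trembling model*, types are independent uniform signs, and each agent should report its type. With probability $\gamma$, it makes an arbitrary report instead. The margin depends only on the reports, so

$$X_i=\{-1,1\},\qquad\mathcal C_\gamma=\{q:|\mathbb E_{q_i}x_i|\le\gamma\text{ for all }i\}.$$

Since KL is at most the $\chi^2$ divergence, this model has radius $K=n\gamma^2$ around the uniform behavior.

Randomized Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) concerns 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses. It asserts that, for some constant gap, distinguishing satisfiable formulas from those in which every assignment violates that fraction of the clauses requires randomized time $2^{\Omega(\nu)}$. By the linear-size reductions of Papadimitriou and Yannakakis (1991), it has the following standard consequence.

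**(H)** There are constants $\Delta,\alpha,c_0>0$ for which no bounded-error algorithm running in time $O(2^{c_0\nu})$ estimates, within $\alpha\nu$, the maximum cut of $\nu$-vertex multigraphs of degree at most $\Delta$.

**Theorem 2.** *Assume randomized Gap-ETH. There are constants $c,\epsilon_0>0$ such that the following hold in the binary trembling model, for bounded-error algorithms and polynomial-time simulators.*

*(a) No algorithm estimates $W$ within $\epsilon$ in time $2^{cK^2/\epsilon^2}\mathrm{poly}(n,1/\epsilon)$. This remains true if $\epsilon$ is fixed to any value in $(0,\epsilon_0]$, or if $K$ is fixed to any positive value.*

*(b) Fix $\epsilon\le\epsilon_0$. Estimating $W$ within $\epsilon$ takes polynomial time when $\gamma=O((\log n)^{1/4}/\sqrt n)$. If $\bar\gamma(n)=\omega((\log n)^{1/4}/\sqrt n)$, no polynomial-time algorithm does so for all $\gamma\le\bar\gamma(n)$.*

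*Proof.* Take a multigraph as in (H), with edge set $E$ and maximum cut $\mathrm{MC}$. Greedily partition $E$ into $L=2\Delta$ matchings $E_1,\dots,E_L$, some possibly empty. Put $A=2L/\alpha$. Choose $\epsilon_0$ so that $9A\epsilon_0\le1$ and $81A^2\epsilon_0^2\le1/A$.

For $\epsilon\le\epsilon_0$ and an odd integer $b=2r+1$, set

$$\sigma^2=\frac{9A\epsilon}{\sqrt\nu}\le1,\qquad n=\nu b,\qquad\gamma=\frac{\sigma}{\sqrt b}.$$

Then

$$K=n\gamma^2=9A\epsilon\sqrt\nu,\qquad K^2/\epsilon^2=81A^2\nu .\tag{8}$$

Assign $b$ agents to each vertex $j$, and let $z_j$ be the majority of their reports. The $z_j$ are independent. By monotonicity and continuity, their means $\mu_j$ range over the whole cube $[-\rho,\rho]^\nu$. Here $\rho=\rho(\gamma)$ is the mean of the majority of $b$ independent signs with mean $\gamma$. We have $\rho(0)=0$ and

$$\rho'(\gamma)=b\binom{2r}{r}4^{-r}(1-\gamma^2)^r .$$

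The factor $b\binom{2r}r4^{-r}$ lies in $[\sqrt{b/2},\sqrt b]$, and $(1-\gamma^2)^r\ge\frac12$ for $\gamma\le1/\sqrt b$. Hence $\sigma/3\le\rho\le\sigma$, and $t:=\rho^2\sqrt\nu$ satisfies

$$A\epsilon\le t\le9A\epsilon\le1 .$$

The mechanism picks $\ell\in\{1,\dots,L\}$ uniformly. Its performance margin is

$$Q=\frac12\,\mathrm{Im}\prod_{\{j,k\}\in E_\ell}\Big(1+\sqrt{-1}\,\frac{z_jz_k}{\sqrt\nu}\Big).$$

This is bounded, because $|Q|\le\frac12(1+1/\nu)^{\nu/4}<1$. The edges of a matching are disjoint, so the expectation of the product is obtained by replacing each $z_j$ with $\mu_j$.

The numbers $\mu_j\mu_k/\sqrt\nu$ in one matching have absolute sum at most $t/2$. The terms of order three and higher in the imaginary part therefore total at most $\sinh(t/2)-t/2\le t^3$. Thus

$$\Big|F(q)-\frac1{2L\sqrt\nu}\sum_{\{j,k\}\in E}\mu_j\mu_k\Big|\le t^3 .$$

The sum is multilinear, so its minimum over the cube is attained at a corner and equals $\rho^2(|E|-2\,\mathrm{MC})$. It follows that

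$$\Big|W-\frac{t}{2L\nu}\big(|E|-2\,\mathrm{MC}\big)\Big|\le t^3 .$$

An estimate of $W$ within $\epsilon$ therefore determines $\mathrm{MC}$ within

$$L\nu\,(\epsilon/t+t^2)\le2L\nu/A=\alpha\nu .$$

The reduction and the simulator take $\mathrm{poly}(n)$ time.

For (a), take $b=1$ and $c<c_0/(81A^2)$. By Equation 8, the stated running time contradicts (H). The construction works for each fixed $\epsilon\le\epsilon_0$. For fixed $K$, use $\epsilon=K/(9A\sqrt\nu)$ and large $\nu$.

The positive part of (b) is Theorem 1 with $K=O(\sqrt{\log n})$. For the negative part, suppose that a polynomial-time algorithm exists. Take $b$ to be an odd integer near $2^{c_1\nu}$, with $c_1>0$ so small that the whole computation takes time $O(2^{c_0\nu})$. Then $\nu=\Theta(\log n)$, and

$$\gamma=3\sqrt{A\epsilon}\;\nu^{1/4}/\sqrt n\le\bar\gamma(n)$$

for large $\nu$. This contradicts (H). ∎

In these instances $F$ itself can be computed in polynomial time. The cost comes from the search, and would remain if simulation noise were removed.

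## Applications

### Trembling Agents

Suppose that types are independent and each agent has at most $k$ actions. With probability $\gamma$, it takes an arbitrary action, which may depend on its identity and type. The linear oracle treats each agent and type separately.

If the margin depends only on actions, let $p_i$ be the law of agent $i$'s desired action, and let $p_{\min}>0$ be the smallest entry of $p$. The $\chi^2$ bound gives radius $n\gamma^2/p_{\min}$.

If the margin also depends on types, as social welfare does, let $p$ be the behavior in which erring agents act uniformly. Joint convexity gives radius $n\gamma\log k$.

Neither bound involves the number of types. At $\gamma=1$, the second case includes $n$-player free games. It gives randomized time $2^{O(n^2\log^2k/\epsilon^2)}\,\mathrm{poly}(d,1/\epsilon)$. The exponent of the deterministic multiplayer algorithm of Aaronson, Impagliazzo, and Moshkovitz (2014, Equation 4) has a further factor $n^2$ and depends on the number of questions.

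### Peer Prediction Mechanisms

Here signals are independent only conditionally on a common state $h\in\mathcal H$. This reduces to our setting by using one coordinate for each pair $(i,h)$, whose distribution is the law of agent $i$'s report in state $h$.

The simulator draws $h$ from the posterior of the agent whose incentive is tested, and reads only the coordinates belonging to $h$. The permitted behaviors are a linear image of the permitted reporting strategies. They therefore form a convex set and inherit the linear oracle.

For trembling agents, the radius is at most

$$|\mathcal H|\,n\gamma^2\big/\min_{\theta,h}\Pr(\theta\mid h).$$

In the two-state world studied by Hu, Zhang, and Li (2019), this equals $10n\gamma^2$. For any bounded payment rule, Corollary 1 then covers all trembles that depend on the agent and its signal, of which bad-mouthing is one.

### Logit Equilibria under a Fixed Budget

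Boundedly rational agents may also respond to one another. The permitted behaviors are then equilibria, which need not form a convex set. Proposition 2 still applies, because it requires only a first-order condition.

Let types be independent with known positive priors $f_i$, and let plays be type-action pairs. Suppose that every simulator run also returns utilities $U_i(x)\in[0,1]$ with $\sum_iU_i(x)\le B$. An example is a contest with a fixed prize pool and costless actions.

For $a\in X_i$, put $V_{ia}(q)=\mathbb E_{x\sim q}U_i(a,x_{-i})$. In the logit response $\Lambda(q)$, each type of agent $i$ chooses among its plays with probabilities proportional to $e^{\lambda V_{ia}(q)}$. A *logit equilibrium* is a fixed point of $\Lambda$ (McKelvey and Palfrey 1995). An *$\epsilon$-equilibrium* is a behavior with the correct type marginals and

$$\sum_i\|q_i-\Lambda(q)_i\|_1\le\epsilon .$$

**Theorem 3.** *In this setting, let $\lambda,B\ge1$. A randomized algorithm running in time*

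$$(2n\lambda B/\epsilon)^{O(\lambda^2B)}\,\mathrm{poly}(d,\log(1/\delta))$$

*finds, with probability at least $1-\delta$, an $\epsilon$-equilibrium $\hat q$ such that $F(\hat q)\le F(q)+\epsilon$ for every exact logit equilibrium $q$.*

*Proof.* Let $\mathcal C$ contain all behaviors with type marginals $f_i$, and let $p\in\mathcal C$ choose actions uniformly. We do not smooth this set. Rescaling a positive $w$ within each type to total mass $f_i(\theta)$ gives a $0$-projection.

The equilibria form a nonempty compact set. Let $q^*$ minimize $F$ among them. The vector $\log(q^*/p)-\lambda V(q^*)$ is constant within each type. Thus Equation 3 holds with equality for $v=p$ and $u=-V(q^*)$. Taking $q=p$ there gives

$$\mathrm{KL}(q^*\|p)+\mathrm{KL}(p\|q^*)=\lambda\langle V(q^*),q^*-p\rangle\le\lambda B .$$

For a profile $x$, use the estimate $H_{ia}=-U_i(a,x_{-i})$. If $x\sim q^*$, it has mean $u$, and

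$$\mathbb E\langle q^*,H^2\rangle=\sum_i\mathbb E\,U_i(x)^2\le B .$$

Put $\zeta=\epsilon/(12n\lambda)$, and let $J$ be the least integer with $\lambda B2^{-J}\le\zeta^2/4$. A trial starts at $v_0=p$. At stage $j<J$, it draws $m_j=\lceil2^{j+2}\lambda\rceil$ profiles from $v_j$ and computes their estimates. It obtains $v_{j+1}$ from Algorithm 2 with weight $\lambda$, always using $p$ as the center.

The guided trial draws from $q^*$ instead. By Proposition 2, it satisfies $\mathbb E\,\mathrm{KL}(q^*\|v_j)\le\lambda B2^{-j}$ for all $j\le J$. It therefore has $\mathrm{KL}(q^*\|v_J)\le\zeta^2/2$ with probability at least $\frac12$. By the chain rule, its divergence from the real trial is at most

$$\sum_{j<J}m_j\,\lambda B2^{-j}\le5\lambda^2BJ .$$

By Equation 6, the real trial achieves the same event with probability at least $\frac14e^{-10\lambda^2BJ}$.

On that event, the product distributions $v_J$ and $q^*$ are within $\ell_1$ distance $\zeta$. So $F$ and every $V_{ia}$ differ by at most $\zeta$ at these two behaviors. Changing each logit exponent by at most $\lambda\zeta$ changes an agent's response by at most $2\lambda\zeta$ in $\ell_1$. Hence

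$$\sum_i\|(v_J)_i-\Lambda(v_J)_i\|_1\le n\zeta+2n\lambda\zeta\le\epsilon/4 .$$

Run $\lceil4e^{10\lambda^2BJ}\log(2/\delta)\rceil$ trials. For each result, estimate this residual and $F$ within $\epsilon/4$, with total failure probability $\delta/2$. Hoeffding's inequality bounds the number of simulations per trial by a polynomial. Among the results with estimated residual at most $\epsilon/2$, output the one with the smallest estimated margin.

Its true residual is at most $3\epsilon/4$, and its margin is at most $F(q^*)+\zeta+\epsilon/2$. Since $J=O(\log(2n\lambda B/\epsilon))$, the running time is as claimed. ∎

## Conclusions

For independent agents and a convex model of KL radius $K$ with a linear oracle, the worst behavior of a bounded black-box mechanism can be approximated in time $2^{O(K^2/\epsilon^2)}$ times a polynomial. Under randomized Gap-ETH, the order of this exponent cannot be improved. This answers the question of Hu, Zhang, and Li (2019) for such models, and shows where a general polynomial-time evaluator must stop.

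The results are theoretical: the constants are large, and we report no experiments. For many agents at a constant bounded rationality level, $K$ grows with $n$ and the solver is not efficient. Theorem 2 shows that polynomial time in that regime requires further assumptions on the mechanism. We do not know whether the exponent in Theorem 3 is optimal.
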